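# The Price of User-side Fairness without Sensitive Attributes in Dynamic Recommender Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for user-side fairness in dynamic recommendation protect groups that are named in advance by a sensitive attribute. We ask what it costs to protect all groups, named or not. The goal is that every set of users, in every time window, is served almost as well as by a model retrained in hindsight for that set alone.

With $n$ users and $m$ items, where $m^\rho\le n<m^{\rho+1}$, a named group of $k$ users needs about $m+k$ interactions to reach this goal. With unlimited computation, so does an unnamed group. We give a polynomial-time learner for which all $2^n$ groups simultaneously need only about

$$m+k\cdot\min\Big\{\sqrt m,\ (n/k)^{1/\rho},\ \big(nm^{\rho+1}/k^2\big)^{1/(2\rho+2)}\Big\}$$

interactions. Ratings and user arrivals may be adversarial, and item exposure may shift arbitrarily subject to a density bound. We also give matching lower bounds, up to $n^{o(1)}$ factors. For $k\le\sqrt n$ they follow from the bipartite planted clique conjecture. For every $k$, a better learner would solve a testing problem that we prove hard for polynomials of degree $n^{\Omega(1)}$. Under these hardness assumptions, the value of a sensitive attribute is computational, and the formula measures it.

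## 1 Introduction

A recommender that is accurate on average can still fail a minority of its users. Yoo et al. [1] observed that such disparities persist or grow when a model is continually updated. Their method, FADE, counters this by fine-tuning with a penalty on the performance gap between two groups. It needs each user's sensitive attribute, and its theory does not bound the loss of either group.

In practice the attribute is often unavailable. The badly served group may also be an intersection of attributes, or a community of taste that no attribute describes. We therefore ask whether one continually updated recommender can be fair to every group at once.

There are three challenges. **(C1) Distribution shifts.** Preferences and activity change, and users outside a group can mask its signal. **(C2) Efficient updates.** There are $2^n$ groups, so we cannot keep a penalty for each. **(C3) Small groups.** A bound that grows with the total traffic says nothing about a minority.

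Our contributions are as follows.

- **Problem.** We require every group, in every window, to compete with its own retrained model, at a rate set by its own traffic.
- **Theory.** We determine the cost of this guarantee. Without a limit on computation, attributes are unnecessary (Theorem 1). In polynomial time, the cost is the formula in the abstract. The upper bound is unconditional (Theorem 2), and the lower bound rests on average-case hardness (Theorem 3).
- **Algorithm.** We propose the Fair Audited Recommender (FAR). It uses polynomially many matrix norms to certify that no group has a learnable pattern left in its errors, and it chooses predictions that keep this certificate valid.

## 2 Problem Definition

**Notations.** There are $n$ users, $m$ items and $T$ rounds, with $m\le n\le m^c$ and $T\le n^c$ for a constant $c$. We take $n$ large. We write $A\lesssim B$ for $A\le(\log n)^{O(1)}B$, where constants may depend on $c$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Let $\mathcal W_\gamma$ be the set of factorization models $W[u,i]=\langle p_u,q_i\rangle$, of any dimension, with $\|p_u\|,\|q_i\|\le\sqrt\gamma$.

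**Dynamic recommendation.** Round $t$ has three steps.

1. The environment picks a user $u_t$ and an exposure distribution that gives each item probability at most $\kappa/m$, where $1\le\kappa\le m$. An item $i_t$ is drawn from it.
2. The learner sees $(u_t,i_t)$ and predicts $\hat y_t\in[-1,1]$.
3. The environment reveals a convex, 1-Lipschitz loss $\ell_t:\mathbb R\to\mathbb R$ that has a minimizer in $[-1,1]$.

The environment's choices may depend on the entire past. The learner knows $n,m,T,\kappa$, but not the exposure distributions. For a rating $y_t\in\{\pm1\}$, the loss $|\hat y_t-y_t|$ is twice the error probability of a randomized like/dislike prediction.

**User-side fairness.** A *group* is any set $S$ of users, and a *window* is any interval $J$ of rounds. Let $T_S$ be the number of rounds $t\in J$ with $u_t\in S$.

**Definition 1 (Group regret).**

$$\operatorname{Reg}_\gamma(S,J):=\sup_{W\in\mathcal W_\gamma}\ \sum_{t\in J,\ u_t\in S}\big(\ell_t(\hat y_t)-\ell_t(W[u_t,i_t])\big).$$

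Suppose performance is measured by average loss and $S$ is the disadvantaged group. Then $\operatorname{Reg}_\gamma(S,J)/T_S$ is the amount by which the performance disparity of [1] would shrink if $S$ received its own retrained model. It cannot be reduced by harming other users.

**Problem 1 (Fairness for all groups).**

**Input:** the stream above, and a possibly empty list $\mathcal G$ of at most $n^c$ *declared* groups.

**Output:** predictions such that, with probability at least $1-1/n$,

$$\operatorname{Reg}_\gamma(S,J)\lesssim\gamma\sqrt{\kappa\,T_S\,\varphi(S)}\qquad\text{for all }S,\ J\text{ and }\gamma\ge1.\tag{1}$$

We call $\varphi$ the *cost* of the learner. Up to logarithms, a group has average regret at most $\epsilon$ once it has produced $\kappa\gamma^2\varphi(S)/\epsilon^2$ interactions.

## 3 FAR: A Fair Audited Recommender

We state the main theorems in §3.1. We then give the update rule in §3.2, the audit that it uses in §3.3, and the running time in §3.4.

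### 3.1 Declared vs. Undeclared Groups

Our lower bounds apply even to a much weaker requirement than (1). Consider environments with uniform exposure, in which the users arrive in round-robin order $d$ times each and $\ell_t(x)=|x-y_t|$ with $y_t\in\{\pm1\}$. A learner *$(k,d)$-protects at cost $\varphi$* if, in every such environment, with probability $1-o(1)$,

$$\operatorname{Reg}_1(S,[1,T])\le\sqrt{T_S\,\varphi}\qquad\text{for all }|S|\le k.$$

**Theorem 1 (Unlimited computation).** *Some learner satisfies (1) with $\varphi(S)=m+|S|$ for all $S$, without any declared groups. Conversely, if $kd\ge m$, every learner that $(k,d)$-protects at cost $\varphi$ has $\varphi=\Omega(m+k)$.*

The converse uses one fixed group, so declaring it would not help. For efficient learners, let $\rho=\lfloor\log_m n\rfloor\ge1$ and define

$$\beta(k):=\min\Big\{\sqrt m,\ \Big(\frac nk\Big)^{1/\rho},\ \Big(\frac{nm^{\rho+1}}{k^2}\Big)^{1/(2\rho+2)}\Big\},\qquad \Phi(k):=m+k\beta(k).$$

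For $1\le k\le n$, we have $\beta(k)\ge1$, and $\Phi$ is nondecreasing.

**Theorem 2 (Polynomial time).** *FAR runs in polynomial time and satisfies (1) with $\varphi(S)=m+|S|$ for $S\in\mathcal G$ and $\varphi(S)=\Phi(|S|)$ for every other group.*

**Theorem 3 (Optimality).** *Fix $\epsilon>0$, and let $kd\ge\Phi(k)$ and $nd\le n^c$. Suppose that a polynomial-time learner with no declared groups $(k,d)$-protects at cost $n^{-\epsilon}\Phi(k)$.*

*(a) If $k\le\sqrt n$ and $d\ge m$, then the bipartite planted clique conjecture (Assumption 1) is false.*

*(b) For any $k$ and $d$ as above, the learner gives a polynomial-time test with vanishing error between two explicit distributions. The likelihood ratio of these distributions, projected to degree $n^{\epsilon/3}$, has norm $1+o(1)$.*

Proofs are in §A.2–A.4. Part (b) rules out such a learner if the low-degree heuristic [2] is valid for that testing problem. The condition $kd\ge\Phi(k)$ excludes only the range where (1) is trivial.

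Table 1 unpacks the formula, with $k_*:=n\,(n/m^{\rho+1})^{\rho/2}$.

**Table 1.** Cost for a group of $k$ users, up to constant factors.

| Group size | Declared | Undeclared, polynomial time |
|---|---|---|
| $k\le\sqrt m$ | $m$ | $m$ |
| $\sqrt m\le k\le\sqrt n$ | $m+k$ | $k\sqrt m$ |
| $\sqrt n\le k\le k_*$ | $m+k$ | $k\,(nm^{\rho+1}/k^2)^{1/(2\rho+2)}$ |
| $k_*\le k\le n$ | $m+k$ | $k\,(n/k)^{1/\rho}$ |

Very small groups, and groups of linear size, lose nothing by being undeclared. No group loses when $n=O(m)$. The price falls on mid-sized minorities on platforms with many more users than items. For example, let $n=m^2$ and $k=m$. Up to logarithms, the cost is one rating per member if the group is declared, and $\sqrt m$ ratings per member if it is not.

### 3.2 Incremental Update Strategy

The *residual* $g_t\in[-1,1]$ is the negative of a subgradient of $\ell_t$ at $\hat y_t$. Because $\ell_t$ has a minimizer in $[-1,1]$, we can choose it so that

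$$g_t\le0\ \text{ if }\hat y_t=1,\qquad g_t\ge0\ \text{ if }\hat y_t=-1.\tag{2}$$

A *table* of width $h$ gives each user a multiset of at most $h$ entries $(i,g)\in[m]\times[-1,1]$. We identify an entry with the vector $\xi=g\,e_i\in\mathbb R^m$, and write $a_u$ for the sum of the entries of $u$. A *random entry* has a uniform item and an independent uniform value in $\{\pm1\}$. The *random table* has $h$ independent random entries per user.

**Definition 2 (Audit).** An audit of cost $\varphi$, where $\varphi(S)\ge|S|$, is a function $F$ on tables of each width $h\le n^{O(1)}$ with four properties.

1. $0\le F\le n^{O(1)}$.
2. $F$ is convex in the value $g$ of each single entry, and deleting an entry of value $0$ does not change it.
3. $\mathbb EF=n^{-\omega(1)}$ on the random table.
4. If $F\le1$, then for all $S'\subseteq S$ and $q\in\{\pm1\}^m$,
$$\sum_{u\in S'}|\langle a_u,q\rangle|\lesssim\sqrt{|S'|\,h\,\varphi(S)}.$$

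Set $K=\lceil\kappa\log^2n\rceil$ and $\delta=(nT)^{-4}$. FAR keeps a table of width $K2^j$ for every start time $t_0\le T$ and every integer $0\le j\le\log_2T$. A round $t\ge t_0$ *belongs to* table $(t_0,j)$ if it is the $\nu$-th interaction of $u_t$ counted from $t_0$, with $2^j\le\nu<2^{j+1}$. That round then adds the entry $(i_t,g_t)$ to user $u_t$.

To *pad* table $(t_0,j)$, give $K(2^j-c_u)$ fresh random entries to each user $u$, where $c_u$ is the number of real entries of $u$. With $\lambda_j=2^{-j/2}/2$, define

$$\Psi:=\sum_{t_0,j}\mathbb E\,F\big(\text{padded table }(t_0,j)\big),\qquad Z_{t_0,j,u}:=\exp\Big(-\lambda_j\sum_t g_t\hat y_t-\lambda_j^2c_u\Big).$$

The last sum runs over the completed rounds of $u$ that belong to table $(t_0,j)$. Let $\psi_t(i,g)$ be the value that $\Psi$ would take after round $t$ if $(i_t,g_t)=(i,g)$.

> **Algorithm 1: FAR at round $t$**
>
> 1. Receive $(u_t,i_t)$.
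> 2. By sampling paddings, compute an estimate $s_t$ of $\frac12\big(\psi_t(i_t,1)-\psi_t(i_t,-1)\big)$ with mean absolute error at most $\delta$.
> 3. Set $w_t=\delta\sum\lambda_jZ_{t_0,j,u_t}$, summing over the tables to which round $t$ belongs.
> 4. Predict $s_t/w_t$, clipped to $[-1,1]$.
> 5. Receive $\ell_t$, choose $g_t$ satisfying (2), and update the tables.

The score $s_t$ indicates which direction of error would bring the audit closer to failing, and FAR moves its prediction in that direction. The user-specific scale $w_t$ ensures that no individual user pays much for this.

**Proposition 1.** *With an audit of cost $\varphi$, Algorithm 1 satisfies (1).*

The proof is in §A.2.

### 3.3 Fairness Audit

For a user $u$ with entries $\xi_1,\xi_2,\dots$ and for $r\in\{\rho,\rho+1\}$, define

$$B_u:=\sum_{\alpha_1,\dots,\alpha_r\text{ distinct}}(\xi_{\alpha_1}\otimes\cdots\otimes\xi_{\alpha_{r-1}})\,\xi_{\alpha_r}^{\top},\qquad M_r:=\sum_{u\ne v}e_ue_v^\top\otimes B_vB_u^\top .$$

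An empty tensor product equals $1$. Block $(u,v)$ of $M_r$ is deliberately $B_vB_u^\top$, the transpose of the Gram block. Transposing leaves the quadratic forms that we need unchanged, and it reduces the spectral norm.

Let $A_S$ be the matrix with rows $a_u$, $u\in S$. Let $\Lambda=(\log n)^C$ for a large constant $C$. We use four kinds of test.

| Test | Statistic $X$ | Threshold $\theta$ |
|---|---|---|
| (T1), each $u$ | $\lVert a_u\rVert$ | $\Lambda\sqrt h$ |
| (T2), each $u\ne v$ | $\lvert\langle a_u,a_v\rangle\rvert$ | $\Lambda(1+h/\sqrt m)$ |
| (T3), $r\in\{\rho,\rho+1\}$ | $\lVert M_r\rVert$ | $\Lambda(h/m)^r\big(n+\sqrt{nm^r}+m^r/h\big)$ |
| (T4), each $S\in\mathcal G$ | $\lVert A_S\rVert$ | $\Lambda\sqrt{h(1+\lvert S\rvert/m)}$ |

Set $F:=\sum_{\text{tests}}(X/\theta-1)_+$.

**Proposition 2.** *This $F$ is an audit of cost $m+|S|$ for $S\in\mathcal G$ and $\Phi(|S|)$ otherwise.*

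The proof is in §A.3. Test (T2) compares pairs of users, as neighborhood methods do, and gives the first term of $\beta$. The two tests (T3) give the other two terms.

### 3.4 Complexity Analysis

The matrix $M_r$ has order $nm^{r-1}\le n^2$, and each $B_u$ has at most $h^r$ terms with $r\le c+1$. Hence $F$ can be evaluated to any inverse-polynomial accuracy in polynomial time. A round belongs to at most $T$ tables, and $F$ is polynomially bounded, so polynomially many samples suffice in step 2. The resulting polynomial is large, and we make no claim of practical speed.

## 4 Related Work

**Dynamic recommender systems.** Hazan, Kale and Shalev-Shwartz [3] obtain regret $\tilde O(\gamma\sqrt{(n+m)T})$ against $\mathcal W_\gamma$ for the population as a whole, without any exposure assumption. Our update rule combines three known devices:

- random playout [4, 5];
- the coupling and hint arguments of smoothed online learning [6, 7];
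- defensive forecasting [8].

The general link between certifying randomness and learning appears in [9, 10].

**Fairness for many groups.** Hashimoto et al. [11] study fairness without demographics through worst-case risk. Kearns et al. [12] relate subgroup auditing to agnostic learning. Blum and Lykouris [13] obtain group-wise regret in time proportional to the number of groups, and Theorem 1 is of the kind their approach gives. Dwork et al. [14] give kernel-based guarantees for evolving graphs. Unknown subsets of users also arise in collaborative prediction with an explicit list of experts [15] and in offline crowdsourcing [16, 17]. We know of no earlier result that determines the polynomial-time cost as a function of group size.

**Certificates and hardness.** For one dense Gaussian matrix, property 4 of an audit resembles certifying a sparse singular value. There, the first term of $\beta$ corresponds to the classical coherence bound, and the second to moment certificates [18]. For $\rho=1$, the range in which our third term beats the spectral norm is the one found by Diakonikolas, Hopkins, Pensia and Tiegel [19], the closest technical predecessor. We treat every $\rho$, sparse observations and adversarial online ratings.

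The use of Cauchy–Schwarz followed by a reshaping comes from work on random tensors [20, 21]. Our hard instances use Gaussianization [22] and moment matching [23].

## 5 Conclusion

One efficient recommender can compete with group-specific retraining for every group and every window at once. The cost for an unnamed group is $\Phi(k)$, and under the stated hardness assumptions its exponent cannot be improved. Three questions remain open: whether the exposure bound can be removed, whether the guarantee extends to listwise metrics such as NDCG, and whether the range $k>\sqrt n$ can also be based on planted clique.

## A Theoretical Analyses

### A.1 Assumptions and Tools

The following conjecture is used only in Theorem 3(a).

**Assumption 1 (Bipartite planted clique [24]).** Let $n$ and $m$ be polynomially related, with $k_0=o(\sqrt n)$ and $m_0=o(\sqrt m)$. No randomized polynomial-time test distinguishes, with vanishing error, a uniform matrix in $\{0,1\}^{n\times m}$ from one in which a random $k_0\times m_0$ submatrix has been set to $1$.

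Besides standard scalar concentration, we use three classical inequalities. An event is *overwhelming* if its probability is $1-n^{-\omega(1)}$.

- **Matrix Chernoff [25].** Let $X_i\succeq0$ be independent matrices of order $N$, with $\|X_i\|\le R$ and $\|\sum\mathbb EX_i\|\le\mu$. Then $\Pr\{\|\sum X_i\|\ge x\}\le N2^{-x/R}$ for $x\ge6\mu$. In particular, $\|\sum X_i\|\lesssim\mu+R$ is overwhelming when $N=n^{O(1)}$.
- **Grothendieck.** For $W\in\mathcal W_\gamma$ and any vectors $a_u$, we have $\sum_u\langle a_u,W[u,\cdot]\rangle\le2\gamma\max_{q\in\{\pm1\}^m}\sum_u|\langle a_u,q\rangle|$.
- **Bonami.** A polynomial $H$ of degree $D$ in uniform signs has $\|H\|_{L^s}\le(s-1)^{D/2}\|H\|_{L^2}$ for $s\ge2$.

### A.2 Proof of Proposition 1

Apply Jensen's inequality to one sign at a time, using property 2. This shows that **deleting entries with independent uniform signs cannot increase $\mathbb EF$**, even conditionally on their items.

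Let $\Psi_t$ and $\Xi_t:=\delta\sum_{t_0,j,u}Z_{t_0,j,u}$ denote values after round $t$. Condition on the past, on $u_t$, and on the exposure distribution $P$ of round $t$. Put

$$\bar\psi(i)=\tfrac12\big(\psi_t(i,1)+\psi_t(i,-1)\big),\qquad s^*=\tfrac12\big(\psi_t(i_t,1)-\psi_t(i_t,-1)\big).$$

*Step 1: the item.* In each table to which round $t$ belongs, $K$ random entries are replaced by one real entry. Accept each of those $K$ entries independently with probability $mP(i)/\kappa\le1$, where $i$ is its item. Each is accepted with overall probability $1/\kappa$. Hence some entry is accepted except with probability at most $e^{-K/\kappa}$.

Given that some entry is accepted, the first such entry has item law $P$ and a uniform sign. Deleting the other $K-1$ entries does not increase $\mathbb EF$. Using property 1 on the exceptional event,

$$\mathbb E_{i\sim P}\,\bar\psi(i)\le\Psi_{t-1}+n^{O(1)}e^{-\log^2n}\le\Psi_{t-1}+\delta.\tag{3}$$

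*Step 2: the residual.* Since $\psi_t(i_t,\cdot)$ is convex,

$$\Psi_t\le\bar\psi(i_t)+g_ts^*\le\bar\psi(i_t)+g_ts_t+|s_t-s^*|.$$

For $|x|\le\lambda\le1/2$ we have $e^{x-\lambda^2}\le1+x$. Therefore $\Xi_t\le\Xi_{t-1}-g_t\hat y_tw_t$.

We also have $g_t(s_t-w_t\hat y_t)\le0$. Indeed, the bracket is zero when no clipping occurs. Otherwise it has the sign of $\hat y_t=\pm1$, and (2) applies. Together with (3), this gives

$$\mathbb E[\Psi_t+\Xi_t]\le\mathbb E[\Psi_{t-1}+\Xi_{t-1}]+2\delta.$$

There are at most $T^2$ tables. So $\Psi_0\le T^2\delta$ by property 3, and $\Xi_0\le nT^2\delta$. Markov's inequality and a union bound show that $\Psi_t+\Xi_t\le1$ for all $t$, except with probability at most $4nT^3\delta\le1/n$.

*Step 3: the regret.* Assume this event, and fix $S$ and $J=[t_0,t_1]$. By convexity, the regret against $W$ is at most

$$\sum_{t\in J,\ u_t\in S}g_t\big(W[u_t,i_t]-\hat y_t\big).$$

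Split this sum among the tables $(t_0,j)$ as they stand after round $t_1$. Let $S_j$ be the users of $S$ with a real entry in table $(t_0,j)$. Each has at least $2^j$ interactions in $J$, so $|S_j|2^j\le T_S$.

Deleting the padding shows that the real table has $F\le\Psi_{t_1}\le1$. By Grothendieck's inequality and property 4, its contribution to $\sum g_tW[u_t,i_t]$ is

$$\lesssim\gamma\sqrt{|S_j|K2^j\varphi(S)}\lesssim\gamma\sqrt{\kappa T_S\varphi(S)}.$$

Since $Z_{t_0,j,u}\le1/\delta$, each user of $S_j$ contributes at most $\lambda_j^{-1}(\log(1/\delta)+1/4)\lesssim2^{j/2}$ to $-\sum g_t\hat y_t$. These contributions total $\lesssim|S_j|2^{j/2}\le\sqrt{|S|T_S}$. Summing over the $O(\log T)$ values of $j$ proves (1). ∎

### A.3 Proofs of Proposition 2 and Theorems 1 & 2

**Lemma 1 (Random tables pass).** *For a large enough constant $C$, the function $F$ of §3.3 has property 3.*

*Proof.* Put $p=h/m$. Let $a,a'$ be independent sums of at most $h$ random entries. Then $\mathbb Eaa^\top\preceq pI$, and the following bounds are overwhelming:

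$$\|a\|^2\lesssim h,\qquad\|a\|_\infty\lesssim1+\sqrt p,\qquad|\langle a,a'\rangle|\lesssim1+h/\sqrt m.\tag{4}$$

The first is McDiarmid's inequality, and the second is Bernstein's. The third is Bernstein's inequality given $a'$, with variance at most $p\|a'\|^2$ and increments at most $\|a'\|_\infty$.

Whenever we apply matrix Chernoff, we first replace by zero any vector that violates the first bound in (4). This preserves independence and the second-moment bound, and overwhelmingly it changes nothing. For $k$ independent vectors of this kind we obtain

$$\Big\|\sum aa^\top\Big\|\lesssim kp+h.\tag{5}$$

All ratios $X/\theta$ are polynomially bounded. So (4) and (5) settle (T1), (T2) and (T4).

*Decoupling (T3).* Assign each user to $U_1$ or $U_2$, and give each entry a color in $[r]$, all uniformly and independently. Let $a_u^{(l)}$ be the sum of the entries of $u$ with color $l$. Put

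$$f_u=a_u^{(1)}\otimes\cdots\otimes a_u^{(r-1)},\qquad x_u=a_u^{(r)},\qquad G_{uv}=\langle x_u,x_v\rangle\quad(u\in U_1,\ v\in U_2).$$

The average of $f_ux_u^\top$ over colors is $r^{-r}B_u$. Hence $M_r$ is $4r^{2r}$ times the average of

$$M':=\sum_{u\in U_1,\,v\in U_2}G_{uv}\,e_ue_v^\top\otimes f_vf_u^\top .$$

By Jensen's inequality, it suffices to bound $\|M'\|$ overwhelmingly, uniformly over assignments and colorings.

Fix an assignment and a coloring. All the $f_u$ and $x_u$ are now independent. After truncation, $\mathbb Ef_uf_u^\top\preceq p^{r-1}I$ and $\|f_u\|^2\lesssim h^{r-1}$. By (4), (5) and $h\le np$, we may condition on vectors $x_u$ for which

- $\|G\|\lesssim np$;
- every row and column of $G$ has squared norm $\lesssim hnp$;
- every entry satisfies $G_{uv}^2\lesssim1+h^2/m$.

*Three Chernoff bounds.* Let $R_u=\sum_{v\in U_2}G_{uv}f_ve_v^\top$. Block row $u$ of $M'$ is $R_u\otimes f_u^\top$, so

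$$M'^\top M'=\sum_{u\in U_1}R_u^\top R_u\otimes f_uf_u^\top.\tag{6}$$

First, $R_uR_u^\top=\sum_vG_{uv}^2f_vf_v^\top$. Hence

$$\max_u\|R_u\|^2\lesssim p^{r-1}hnp+h^{r-1}(1+h^2/m).$$

Second, $\sum_uR_u^\top R_u$ is the Gram matrix of the independent vectors $f_v\otimes G_{\cdot v}$. The sum of their outer products has mean $\preceq p^{r-1}I\otimes GG^\top$. Hence

$$\Big\|\sum_uR_u^\top R_u\Big\|\lesssim p^{r-1}n^2p^2+h^{r-1}hnp.$$

Third, condition on $(f_v)_{v\in U_2}$ and apply matrix Chernoff to (6):

$$\|M'\|^2\lesssim p^{r-1}\Big\|\sum_uR_u^\top R_u\Big\|+h^{r-1}\max_u\|R_u\|^2\lesssim p^{2r}\Big(n^2+nm^r+\frac{m^{2r}}{h^2}+m^{2r-1}\Big).$$

Since $m^{r-1}\le n$, the last term is at most $nm^r$. This is the required bound. ∎

**Lemma 2 (Passing tables hide no group).** *Suppose $F\le1$. There is a constant $b_0\ge1$ with the following property. If $q\in\{\pm1\}^m$, $b\ge b_0$, and $k$ users satisfy $b\sqrt h\le|\langle a_u,q\rangle|\le2b\sqrt h$, then $kb^2\lesssim\Phi(k)$.*

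*Proof.* Every statistic is at most twice its threshold. Write $L_u=\langle a_u,q\rangle$. All sums below run over the $k$ given users. Since $|L_u|\le h$, we have $b^2\le h$.

*Pairs.* Cauchy–Schwarz, (T1) and (T2) give

$$k^2b^2h\le m\Big\|\sum_u\operatorname{sgn}(L_u)a_u\Big\|^2\lesssim m\big(kh+k^2(1+h/\sqrt m)\big).$$

Dividing by $kh$ and using $h\ge b^2$,

$$kb^2\lesssim m+k\big(\sqrt m+m/b^2\big).\tag{7}$$

*Higher moments.* Fix $r\in\{\rho,\rho+1\}$ and a user $u$. Put $z_\alpha=\langle\xi_\alpha,q\rangle\in[-1,1]$. Let $\sigma_s(z)$ be the sum of $z_{\alpha_1}\cdots z_{\alpha_s}$ over ordered tuples of distinct indices.

Inclusion–exclusion over set partitions writes $\sigma_s(z)$ as $L_u^s$ plus $O(1)$ further products of power sums, with bounded coefficients. Each further product has total degree $s$ and contains a power sum of order $l\ge2$. Such a power sum has absolute value at most $h\le h^{l/2}$. So for $b_0$ large enough,

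$$|\sigma_r(z)|\ge|L_u|^r/2,\qquad|\sigma_s(z)|,\ |\sigma_s(z_{-\alpha})|=O(|L_u|^s)\quad(s\le r),$$

where $z_{-\alpha}$ omits entry $\alpha$.

Let $Q=q^{\otimes(r-1)}$ and $V_u=B_u^\top Q$. Then $\langle V_u,q\rangle=\sigma_r(z)$, and

$$V_u=\sum_\alpha\sigma_{r-1}(z_{-\alpha})\,\xi_\alpha=\sigma_{r-1}(z)\,a_u-(r-1)\sum_\alpha z_\alpha\sigma_{r-2}(z_{-\alpha})\,\xi_\alpha .$$

The last term is absent when $r=1$, and otherwise has norm $O(h|L_u|^{r-2})$. By (T1) and $|L_u|\ge\sqrt h$, we get $\|V_u\|^2\lesssim b^{2r-2}h^r$.

Let $\omega_u=\operatorname{sgn}\langle V_u,q\rangle$ for the $k$ users, and $\omega_u=0$ for all others. Then

$$\sum_{u\ne v}\omega_u\omega_v\langle V_u,V_v\rangle=(\omega\otimes Q)^\top M_r(\omega\otimes Q)\le km^{r-1}\|M_r\|.$$

By Cauchy–Schwarz,

$$\tfrac14k^2b^{2r}h^r\le m\Big\|\sum_u\omega_uV_u\Big\|^2\lesssim mkb^{2r-2}h^r+km^r\|M_r\|.$$

Insert (T3), divide by $kh^r$, and use $h\ge b^2$:

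$$kb^{2r}\lesssim mb^{2r-2}+n+\sqrt{nm^r}+m^r/b^2.\tag{8}$$

*Conclusion.* Suppose the first term on the right is the largest in (7), or in (8) for either value of $r$. Then $kb^2\lesssim m$ and we are done. Otherwise these terms can be dropped.

In that case (7) gives $b^2\lesssim\sqrt m$. Since $m^\rho\le n$, inequality (8) with $r=\rho$ gives

$$kb^{2\rho}\lesssim n.\tag{9}$$

Since $n<m^{\rho+1}$, inequality (8) with $r=\rho+1$ gives

$$kb^{2\rho+2}\lesssim\sqrt{nm^{\rho+1}}\qquad\text{or}\qquad kb^{2\rho+4}\lesssim m^{\rho+1}.$$

The geometric mean of the second alternative and (9) is the first alternative, so the first always holds. We have bounded $b^2$ by each of the three terms of $\beta(k)$, up to logarithmic factors. ∎

*Proof of Proposition 2.* Property 1 is immediate. Each statistic is the norm of an expression that is affine in each single value $g$ and ignores zero entries. This gives property 2. Property 3 is Lemma 1.

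For property 4, fix $S'\subseteq S$ and $q$. Users with $|L_u|<b_0\sqrt h$ contribute $O(|S'|\sqrt h)$, which suffices because $\Phi(|S|)\ge|S'|$. Split the remaining users into $O(\log n)$ dyadic classes according to $|L_u|$. By Lemma 2, a class of $k$ users at level $b$ contributes at most

$$2kb\sqrt h\lesssim\sqrt{kh\Phi(k)}\le\sqrt{|S'|h\Phi(|S|)}.$$

If $S\in\mathcal G$, then (T4) bounds the whole sum by $\sqrt{|S'|m}\,\|A_S\|\lesssim\sqrt{|S'|h(m+|S|)}$. ∎

*Proof of Theorem 2.* Combine Propositions 1 and 2 with §3.4. ∎

*Proof of Theorem 1.* For each $k$, use the statistic $\max_{|S|=k}\max_q\sum_{u\in S}|\langle a_u,q\rangle|$ with threshold $\Lambda\sqrt{kh(m+k)}$. Properties 1, 2 and 4 are immediate. On the random table, the statistic is a maximum of at most $(2n)^k2^m$ sums of $kh$ independent signs. Hoeffding's inequality gives property 3, and Proposition 1 applies.

For the converse, fix a group of $k$ users and let all ratings be fair coins. The regret against $W\in\mathcal W_1$ is $\sum y_t(W[u_t,i_t]-\hat y_t)$, summed over the group's $kd$ rounds.

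The best sign matrix that is constant on rows gains the sum, over users, of the absolute rating totals. The best one that is constant on columns gains the same sum over items. By $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}$ and $kd\ge m$, these gains have means at least $k\sqrt d/2$ and $\sqrt{mkd}/2$. Both have variance $O(kd)$ by bounded differences. The martingale $\sum y_t\hat y_t$ has mean zero and variance at most $kd$. So the regret is $\Omega(\sqrt{kd(m+k)})$ with probability at least $1/2$. ∎

### A.4 Proof of Theorem 3

A *transcript* lists $d$ pairs (item, rating) for each user. Under the *null*, all items and ratings are independent and uniform.

**Lemma 3 (Protection implies detection).** *Let $b>4\log n$ and $k_0\le k$. Consider an alternative distribution on transcripts in which each item is uniform given the past. Suppose that, with probability $1-o(1)$, there are $q\in\{\pm1\}^m$ and $k_0$ users $u$ with*

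$$\Big|\sum_{t:\,u_t=u}y_tq_{i_t}\Big|\ge b\sqrt d/2.$$

*Then a learner that $(k,d)$-protects at cost $\varphi\le k_0b^2/16$ gives a test against the null with vanishing error.*

*Proof.* Run the learner on the transcript. Reject the null if some user has $\sum_{t:\,u_t=u}y_t\hat y_t>\sqrt d\log n$. Under the null, Azuma's inequality bounds the rejection probability by $ne^{-(\log^2n)/2}=o(1)$.

Under the alternative, a matrix with rows $\pm q$ lies in $\mathcal W_1$ and gains at least $k_0b\sqrt d/2$ on the $k_0$ users. Their regret is at most $\sqrt{k_0d\varphi}\le k_0b\sqrt d/4$. So one of them has $\sum y_t\hat y_t\ge b\sqrt d/4$, and the test rejects. ∎

Write $e=\epsilon/3$, $\beta=\beta(k)$ and $\varphi=n^{-\epsilon}\Phi(k)$. Theorem 1 gives $\varphi=\Omega(m+k)$. For large $n$, it follows that

$$n^{2e}\le\beta\le\sqrt m\le k,\qquad\varphi\le2n^{-3e}k\beta.\tag{10}$$

*Proof of part (a).* Let $k_0=\lceil kn^{-e}\rceil$ and $m_0=\lceil\sqrt m\,n^{-e}\rceil$. These satisfy the conditions of Assumption 1. We turn its bit matrix into a transcript in three steps. As usual, real numbers are sampled to negligible error.

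1. Put $\mu=1/\log n$. Let $P_1$ be $N(\mu,1)$ conditioned on being at most $(\log n)/3$. It is $n^{-\omega(1)}$-close to $N(\mu,1)$ in total variation, and its density is at most twice that of $N(0,1)$. Hence $P_0=2N(0,1)-P_1$ is a probability law, and it can be sampled by rejection. Replace each bit $x$ by a sample from $P_x$. A fair bit becomes exactly $N(0,1)$.

2. Put $L=\lceil(d/m)\log^2n\rceil$ and draw one Haar orthogonal matrix $O$ of order $m$. Let $E$ be the isometry $x\mapsto(Ox)\otimes\mathbf 1_L/\sqrt L$. Replace each row $x$ by $Ex+(I-EE^\top)\zeta$, with a fresh $\zeta\sim N(0,I_{mL})$.

3. Draw all items uniformly. The $l$-th time a user draws item $i$, the rating is the sign of coordinate $(i,l)$ of that user's row. If $l>L$, use a fresh coin. Since $d\ge m$, overwhelmingly this never happens.

A uniform bit matrix produces exactly the null.

Now suppose that a submatrix with column set $C_0$ was planted, and put $v=\mu O\mathbf 1_{C_0}$. Up to total variation $o(1)$, the planted users' pairs are independent given $v$, and a rating of item $i$ is the sign of an $N(v_i/\sqrt L,1)$ variable.

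The vector $v$ is uniform on the sphere of radius $\mu\sqrt{m_0}$. So with probability $1-o(1)$, a quarter of its coordinates have $|v_i|\ge\frac\mu2\sqrt{m_0/m}$. Take $q=\operatorname{sgn}(v)$. For each planted user, $\sum y_tq_{i_t}$ then has mean

$$\Omega\big(d\mu\sqrt{m_0/(mL)}\big).$$

This is at least $b\sqrt d$ for some $b=\Theta(\sqrt{m_0}/\log^2n)$, and $b=n^{\Omega(1)}$ by (10). By Hoeffding's inequality, with probability $1-o(1)$ every planted user reaches $b\sqrt d/2$. Finally,

$$k_0b^2=\Omega\big(n^{-2e}k\sqrt m/\log^4n\big),$$

which exceeds $16\varphi$ by (10). Lemma 3 now contradicts Assumption 1. ∎

*Proof of part (b).* Put $b^2=n^{-e}\beta\ge n^e$, $\pi=k/n$ and $\eta=b/\sqrt d$. Since $d\ge\beta$, we have $\eta\le1$.

*The alternative.* For $z\in\{\pm1\}^d$ and $A\subseteq[d]$, write $z^A=\prod_{\alpha\in A}z_\alpha$. Define

$$P(z)=\sum_{|A|\text{ even}}\eta^{|A|}z^A,\qquad H(z)=\sum_{|A|\text{ even},\ |A|\le2\rho}\eta^{|A|}z^A.$$

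Relative to uniform signs, $P$ is the density of the equal mixture of the product laws with biases $\eta$ and $-\eta$. It describes the minority. The other users will cancel its low-order part $H$.

We have $\|H\|_{L^2}^2\le\sum_{l\le2\rho}b^{2l}/l!\le4b^{4\rho}$. Since $\beta^\rho\le n/k$, this gives $\|\pi H\|_{L^2}\le2n^{-e}$. Let $R_0=\pi H\,\mathbf 1\{|\pi H|>1/2\}$. For a large enough constant $s$, Bonami's inequality gives

$$\mathbb ER_0^2\le2^{s-2}\,\mathbb E|\pi H|^s\le n^{-2}.$$

Put $R=R_0-\mathbb ER_0$ and

$$\nu:=1+\pi(P-H)+R.$$

Then $\mathbb E\nu=1$ and $\nu\ge\pi P+1-\frac12-\frac1n\ge\pi P$. So $\nu$ is a probability density. It is also an even function.

Under the alternative, draw $q\in\{\pm1\}^m$ uniformly. Each user independently draws $z\sim\nu$ and uniform items $i_1,\dots,i_d$, and gives the ratings $z_\alpha q_{i_\alpha}$.

*The learner detects it.* By $\nu\ge\pi P$ and Chebyshev's inequality, each user has $|\sum_\alpha z_\alpha|\ge b\sqrt d/2$ with probability at least $\pi(1-4/b^2)\ge\pi/2$. Since $k\to\infty$, at least $k_0=\lceil k/4\rceil$ users do so with probability $1-o(1)$. By (10), $\varphi\le k_0b^2/16$. Lemma 3 gives the test.

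*Low-degree polynomials do not.* Let $D=n^e$. Project the likelihood ratio, in $L^2$ of the null, onto functions of degree at most $D$ in the ratings, with arbitrary dependence on the items. Call the projection $\mathcal L^{\le D}$.

Let $q'$ be an independent copy of $q$. Expanding in characters of the ratings and averaging over the items gives

$$\|\mathcal L^{\le D}\|^2=\sum_{\substack{A_1,\dots,A_n\subseteq[d]\\ \sum_u|A_u|\le D}}\ \prod_u\hat\nu(A_u)^2\ \cdot\ \mathbb E\Big(\frac{\langle q,q'\rangle}m\Big)^{\sum_u|A_u|}.$$

Only sets of even size contribute. For even $l\le D$, the $l$-th moment in this formula is at most $x^l$, where $x=\sqrt{D/m}$. Since $\beta\le\sqrt m$, we have $x\le b^2x\le1$. Therefore

$$\|\mathcal L^{\le D}\|^2\le\Big(1+\sum_{A\ne\emptyset}\hat\nu(A)^2x^{|A|}\Big)^n.$$

The function $P-H$ has no terms of degree below $2\rho+2$, so

$$\sum_{A\ne\emptyset}\hat\nu(A)^2x^{|A|}\le2\pi^2\sum_{l\ge2\rho+2}\frac{(b^2x)^l}{l!}+2\,\mathbb ER^2\le2\pi^2(b^2x)^{2\rho+2}+2n^{-2}.$$

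The third term in the definition of $\beta$ gives

$$n\pi^2(b^2x)^{2\rho+2}=\frac{k^2}n\Big(\frac{n^{-e}\beta^2}m\Big)^{\rho+1}\le n^{-e}.$$

Hence $1\le\|\mathcal L^{\le D}\|^2\le\exp(2n^{-e}+2/n)=1+o(1)$. ∎
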